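# THE CEILING OF IMAGINATION: HOW MUCH RANDOMNESS A FACTORIZED CATEGORICAL WORLD MODEL CAN BOTH READ AND GENERATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

World models in the Dreamer family encode a frame by sampling $K$ categorical variables, and imagine the next frame by sampling $K$ independent ones. LeDreamer showed that Gaussian regularization (SIGReg) of each block of logits penalizes collapse of such a code. We ask how many nats of a random transition the model can then both read from its real latents and reproduce in imagination. For binary blocks with a prescribed symmetric posterior law and a mild tail condition, the answer is, up to constant factors, an h-index: the largest $M$ such that, on average, $M$ blocks have sampling noise at most $1/M$. For larger alphabets it lies between two such indices. At the optimum of SIGReg this capacity is $\exp(\Theta(\sqrt{\ln K}))$, although the mutual information can be linear in $K$. Under a fixed noise floor, as in DreamerV3, it is bounded independently of $K$. No fixed symmetric target on finite logits gives a positive rate, whereas a prior with $O(\ln K)$ sequential sampling steps does. The upper bounds hold for every encoder, sequence model and training rule. They rest on an extension of Talagrand's convolution inequality to noise that the encoder chooses and may switch off.

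## 1 INTRODUCTION

An agent trained in imagination practices on latents drawn from a learned prior and is deployed on latents drawn from an encoder. When the environment does something random, two things must therefore go right. The real latent has to reveal what happened, and the imagined latents have to be distributed like the real ones. DreamerV2, DreamerV3 and STORM attempt both with a latent made of $K$ categorical blocks of $C$ codes each, sampled independently by encoder and prior alike (Hafner et al., 2022; 2024; Zhang et al., 2023).

LeDreamer (Anonymous, 2026) removes the decoder from this design and pushes each block of logits toward an isotropic Gaussian. Its authors prove that this charges a constant penalty to every representation with zero mutual information. They observe that the guarantee says nothing about the conditional structure that control needs. They attribute their remaining performance gap to the richness of the representation, and suggest regularizing the conditional law next. This raises a prior question: how rich a transition can such a model carry at all, however it is trained?

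We answer this question, and the answer is far below the mutual information. Sampling from a soft posterior is a noisy channel. The usual remedy for noise is redundancy, but redundancy makes the codes dependent, and a factorized prior cannot generate dependence. One might hope to hide the redundancy among very many blocks, or to buy it with a small mismatch between prior and posterior. We prove that neither works. Up to a constant factor and a term set by the noise level, reliable information is limited by the number of nearly deterministic blocks.

A matching construction shows that this accounting is right. An encoder can save the rare sharp posteriors that its regularizer allows, spend them together on one page of the latent, and announce the page number through a code whose symbols are exactly independent. The capacity is thus governed by the *tail* of the regularizer's target, which mutual information and perplexity barely register.

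## 2 A FACTORIZED WORLD MODEL AND ITS FIDELITY

**Problem setting.** Fix a history of latents and actions. The environment produces a random observation $O$. Let $X$ be any finite-valued function of $O$ on which the agent must act, such as a newly dealt hand of cards. All probabilities are conditional on the history, and logarithms are natural.

**Architecture.** The encoder maps $O$, and possibly the history, to probability vectors $q_1,\dots,q_K$ on $[C]$, where $C\ge2$. The real latent is $Z\sim q=q_1\otimes\dots\otimes q_K$. We write $P$ for the joint law of $(X,Z)$ and $P_Z$ for its second marginal. The imagined latent is drawn from a prior $Q=Q_1\otimes\dots\otimes Q_K$ that depends only on the history. No restriction is placed on the networks.

**Fidelity.** Define
$$F=\sum_z\min\Big\{\max_xP(x,z),\;Q(z)\Big\}.\tag{1}$$
Let $f(z)$ be a maximizing $x$. Then $1-F$ is the total variation distance between the real pair $(X,Z)$ and the imagined pair $(f(\hat Z),\hat Z)$, where $\hat Z\sim Q$. It lies between the maximum and the sum of two errors: the reading error $\Pr(f(Z)\ne X)$ and the imagination error $\mathrm{TV}(P_Z,Q)$. When $F$ is small, a policy can be nearly optimal in imagination and nearly worthless in reality (Proposition 4).

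**Anti-collapse regularization.** Write $q_k=\mathrm{softmax}(\ell^{(k)})$. Per-distribution SIGReg (Balestriero & LeCun, 2025; Anonymous, 2026) is, in population,
$$S^{\rm pd}=\frac1K\sum_{k=1}^K\mathbb E_{v\sim{\rm Unif}(\mathbb S^{C-1})}\int\Big|\mathbb E\,e^{it\langle v,\ell^{(k)}\rangle}-e^{-t^2/2}\Big|^2\,d\rho(t),\tag{2}$$
where we take $\rho=\mathcal N(0,1)$. It vanishes exactly when every block of logits has law $\mathcal N(0,I_C)$.

More generally, a *target* is a law $\nu$ on the probability simplex that is invariant under permutations of the codes. The *capacity* $\mathrm{Cap}_\varepsilon(\nu,K)$ is the supremum of $\ln N$ over all joint laws of $(X,q)$ and all product priors such that $X$ is uniform on $N$ outcomes, every $q_k$ has law $\nu$, and $F\ge1-\varepsilon$. Dependence among the $q_k$ is unrestricted. Every such joint law is realized by a deterministic encoder of a frame that contains $X$ and independent continuous noise.

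## 3 THEORETICAL ANALYSIS

The *noise* of a probability vector $p$ is $1-\max_cp(c)$. Two indices count the sharp posteriors that a target supplies:
$$\begin{aligned}h^-(K)&=\sup\big\{M\ge1:\ K\,\nu\big(1-\textstyle\max_cp(c)\le1/M\big)\ge M\big\},\\ h^+(K)&=\sup\big\{M\ge1:\ K\,\nu\big(\textstyle\min_cp(c)\le1/M\big)\ge M\big\}.\end{aligned}\tag{3}$$
They coincide when $C=2$. They are within a factor $C$ of each other when every posterior is a one-hot vector mixed with a random amount of uniform noise.

**Theorem (capacity of imagination; informal).** *Fix a target $\nu$ and a tolerance $0<\varepsilon\le1/(2C)$. For all large $K$,*
$$h^-(K)\ \lesssim\ \mathrm{Cap}_\varepsilon(\nu,K)\ \lesssim\ h^+(K),$$
*with constants depending only on $C$ and $\varepsilon$. The lower bound assumes that the tail of $\nu$ is not extremely light. Theorem 6 in Appendix A gives the formal statement.*

For the upper bound, suppose that a model with $N$ equally likely outcomes is perfect. Given $X=x$, the real latent then follows the prior conditioned on $\{f=x\}$. Its likelihood ratio against the prior is flat, equal to $N$ on that set and $0$ elsewhere. Sampling noise prevents this. Call a block *hard* if its posterior gives some code less than $1/\kappa$ of its prior probability, and let $H$ be the expected number of hard blocks. Lemma 1 shows that a log-likelihood ratio near $t$ must spread over a window of width at least of order $\sqrt{t/(\kappa+H)}$. Flatness at $t=\ln N$ thus requires $\ln N\lesssim\kappa+H$. Balancing the two terms gives $h^+$.

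For the lower bound, the difficulty is that no fixed block can be trusted, since each is sharp only rarely. The reader needs the address of the sharp blocks, and the address must itself be readable without making the codes dependent. We write each address bit as the presence or absence of a rare pattern. Soft posteriors suffice to rule the pattern out almost everywhere, so sharp posteriors are needed only in the few places where it might occur (Lemma 5).

## 4 EVALUATING EXISTING DESIGNS

**Gaussian logits.** For fixed $C$, the target of SIGReg has
$$e^{\sqrt{2\ln K}}\ \lesssim\ \mathrm{Cap}_\varepsilon\ \lesssim\ e^{2\sqrt{\ln K}},$$
and $\mathrm{Cap}_\varepsilon\asymp e^{2\sqrt{\ln K}}$ when $C=2$ (Corollary 7). Carrying $m$ random nats therefore takes $m^{\Theta(\ln m)}$ blocks. The obstruction survives approximate regularization: if $S^{\rm pd}\le\sigma$ and the prior logits are bounded, the asymptotic rate per block is $O(\sigma^{2/5})$.

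**A noise floor.** DreamerV3 mixes a fraction $\eta=0.01$ of the uniform law into its posteriors and priors. The amount that it can carry is then bounded independently of $K$. With a uniform prior and $C^n$ outcomes, the best achievable error $1-F$ is $\Theta(\min\{1,\eta n\})$, with universal constants (Corollary 3). Copying the outcome into $n$ blocks already achieves this order, so error correction gains at most a constant factor.

**Ways out.** Heavier tails help. Binary blocks whose logit gap has tail $\asymp e^{-\alpha s}$ have capacity $\asymp K^{1/(1+\alpha)}$. But every target supported on finite logits has capacity $o(K)$. A linear rate is available if the target gives positive mass to one-hot posteriors. It is also available at the Gaussian target if the prior is autoregressive within groups of $O(\ln K)$ blocks (Proposition 8).

## 5 COMPARISON WITH STATE-OF-THE-ART RESULTS

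The closest mathematics concerns the convolution conjecture of Talagrand (1989), which asserts that a density smoothed by independent noise cannot be flat at a high level. Eldan & Lee (2018) and Lehec (2016) proved the Gaussian analogue. Chen (2025) proved the Boolean case up to an iterated logarithm, and Lu et al. (2026) settled it. Shaposhnikov (2026) gave a martingale proof with explicit constants, and Marsh (2026) treated tensor powers of finite-state semigroups. Our proof takes from this line of work the device of stopping a likelihood process and bounding its energy.

Those theorems fix the noise in advance. Combined with the short proof of Theorem 2(a), they already give a $K$-independent bound for a fixed floor and a uniform prior, and we do not claim that case of Lemma 1 as new. A learned encoder, however, chooses its noise after seeing the observation, and may set it to zero. The term $H$ in Lemma 1 handles this. Using only the smallest noise level would give no bound for approximate SIGReg. For binary posteriors uniform on the simplex, it would give order $K$ where the truth is $\sqrt K$. We know of no earlier form of the capacity law or of the matching construction.

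## 6 RELATED WORK

**World models and collapse.** The guarantee in LeDreamer concerns the marginal law of the latents. Other recent work shows that particular JEPA objectives can discard control variables at every optimum (arXiv:2612.26987). Our bounds constrain the model class, so they persist under any conditional regularizer or stop-gradient rule. Mismatch between prior and aggregated posterior is familiar from variational autoencoders (Hoffman & Johnson, 2016). Dependent priors are already used in some world models (Micheli et al., 2023; Meo et al., 2025).

**Information theory and Boolean functions.** Gács & Körner (1973) and Witsenhausen (1975) showed that independent noisy pairs can have large mutual information and no reliable common bit. Here the posteriors may be dependent, and reliable bits do exist. Polyanskiy & Verdú (2014) show that the output law of a good channel code is close to a product in normalized relative entropy, a much weaker requirement than ours. Our construction uses the tribes function of Ben-Or & Linial (1985). It also borrows from Benjamini et al. (2005) the idea of determining a balanced function while rarely inspecting any given input.

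## 7 CONCLUSION

Preventing collapse makes a categorical latent informative, but under a factorized prior very little of that information can be made reliable. The usable amount is set by the supply of nearly deterministic posteriors, which Gaussian logits make scarce and a noise floor removes. A linear rate requires either hard codes or dependence in the prior. Determining the constant in the Gaussian exponent for $C>2$ remains open.

## AI USE STATEMENT

This paper was produced by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A WHY CAPACITY IS AN H-INDEX: A CEILING AND A MATCHING CODE

We first prove an anti-concentration inequality (Lemma 1) and turn it into a ceiling on fidelity (Theorem 2). We then build a reliable bit (Lemma 5) and use it to reach the ceiling (Theorem 6). These four proofs use only elementary inequalities.

### A.1 Setting and assumptions

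Fix $\kappa\ge1$. For a given posterior $q$, block $k$ is *soft* if $q_k(c)\ge Q_k(c)/\kappa$ for all $c$, and *hard* otherwise. Let $H$ be the expected number of hard blocks. The set of hard blocks may depend arbitrarily on the observation.

**Assumption 1 (Prior floor).** $Q_k(c)\ge e^{-b}$ for all $k$ and $c$, where $b\ge1$.

**Assumption 2 (Tail).** $\nu(\text{noise}\le u)\ge\exp(-u^{-1/4})$ for all sufficiently small $u>0$.

Assumption 1 holds automatically in the setting of Theorem 6. Assumption 2 is needed only for the construction, and Gaussian logits satisfy it.

### A.2 Soft blocks cannot produce a flat likelihood ratio

**Intuition.** A large likelihood ratio accumulates from many biased coordinates. Resampling coordinates against their bias moves a definite amount of mass out of a level set. Under a single product posterior, however, the same perturbation is hard to detect, because its score is a martingale of small variance. Both facts can hold only if little mass lies near the level.

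**Lemma 1 (Encoder-chosen noise).** *Under Assumption 1, let $q$ be any random product law on $[C]^K$. Put $R=\mathbb E q$, $g=R/Q$ and $A=\{g\ge e^t\}$, where $t>0$. Then*
$$e^tQ(A)\le\frac{4\sqrt{b(t+2b)}}{t}\Big(\sqrt{2\kappa\,R(A)R(A^c)}+\sqrt H\Big).\tag{4}$$
*Consequently,*
$$e^tQ(A)\le9\sqrt{b(\kappa+H)/t}.\tag{5}$$

*Proof.* Let $Z\sim q$, so that $Z$ has law $R$. Let $r_k(\cdot)$ be the law of $Z_k$ given $Z_{<k}=z_{<k}$, and set $r_k=Q_k$ on pasts of probability zero. Define
$$\xi_k(c)=\ln\frac{1+r_k(c)/Q_k(c)}2\in[-\ln2,\,b].$$
Let $\tau(z)$ be the first $k$ with $\sum_{j\le k}\xi_j(z_j)\ge t/2$, or $K$ if there is none. Put $\varphi_k=\xi_k\mathbf 1\{k\le\tau\}$ and $W(z)=\sum_k\varphi_k(z_k)$. The function $\varphi_k(\cdot)$ is determined by $z_{<k}$.

Everywhere, $W\le t/2+b$. On $A$, the AM–GM inequality gives $\sum_k\xi_k(z_k)\ge\frac12\ln g(z)\ge t/2$, and so $W\ge t/2$. Jensen's inequality gives $\sum_cQ_k(c)\varphi_k(c)\le0$.

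*Step 1: mass leaves the level set.* Fix all coordinates except the $k$-th, and view $\mathbf 1_A$ as a function $a(c)$ of that coordinate. Then
$$\mathbb E_{Q_k}[a\varphi_k]\le\mathrm{Cov}_{Q_k}(a,\varphi_k)=\sum_{c,c'}Q_k(c)Q_k(c')\big(\varphi_k(c)-\varphi_k(c')\big)_+\big(a(c)-a(c')\big).$$
Moreover, for any $z,z'$,
$$e^t\big(\mathbf 1_A(z)-\mathbf 1_A(z')\big)\le g(z)\big(\mathbf 1_A(z)-\mathbf 1_A(z')\big),$$
as one checks separately for $z\in A$ and $z\notin A$.

Draw $Z_k'\sim Q_k$ independently of everything else. Let $Z^{(k)}$ be $Z$ with $Z_k$ replaced by $Z_k'$, and put $d_k=(\varphi_k(Z_k)-\varphi_k(Z_k'))_+$. Since $Qg=R$, the two displays give
$$\frac t2e^tQ(A)\le e^t\,\mathbb E_Q[\mathbf 1_AW]\le\sum_k\mathbb E\Big[d_k\big(\mathbf 1_A(Z)-\mathbf 1_A(Z^{(k)})\big)\Big].\tag{6}$$

*Step 2: the energy is small.* Condition on a past with $k\le\tau$ and drop the index $k$. Put $y_c=e^{\varphi(c)}\ge1/2$. Then $r(c)=(2y_c-1)Q(c)$ and $\sum_cQ(c)y_c=1$. In particular $\sum_cQ(c)y_c\ln y_c\ge0$, so
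$$D:=\sum_cr(c)\varphi(c)\ge\sum_cQ(c)(y_c-1)\varphi(c).$$
Every term on the right is nonnegative. If $\varphi\ge0$, then $y\ge1+\varphi$ gives $y\varphi\le(1+\varphi)(y-1)$, and hence $(2y-1)\varphi^2\le2(1+b)(y-1)\varphi$. If $\varphi<0$, then $|\varphi|\le(1-y)/y$, and hence $\varphi^2\le2(y-1)\varphi$. Therefore
$$\mathbb E[d^2\mid\text{past}]\le2\sum_cr(c)\varphi(c)_+^2+2\sum_cQ(c)\varphi(c)_-^2\le8bD.$$
Summing over $k$,
$$\mathcal E:=\sum_k\mathbb E\,d_k^2\le8b\,\mathbb E\,W(Z)\le4b(t+2b).\tag{7}$$

*Step 3: the perturbation is hard to detect.* Now condition on $q$, so that the coordinates of $Z$ are independent. For a soft block $k$, define
$$\alpha_k=\sum_cQ_k(c)\big(\varphi_k(Z_k)-\varphi_k(c)\big)_+,\qquad\beta_k=\frac{Q_k(Z_k)}{q_k(Z_k)}\sum_cq_k(c)\big(\varphi_k(c)-\varphi_k(Z_k)\big)_+.$$
By independence,
$$\mathbb E_q[d_k\mathbf 1_A(Z)]=\mathbb E_q[\alpha_k\mathbf 1_A(Z)],\qquad\mathbb E_q[d_k\mathbf 1_A(Z^{(k)})]=\mathbb E_q[\beta_k\mathbf 1_A(Z)].$$
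Both $\alpha_k$ and $\beta_k$ depend only on $Z_{\le k}$ and have conditional mean $\mathbb E_q[d_k\mid Z_{<k}]$. Thus the variables $s_k=\alpha_k-\beta_k$ are martingale differences. Since $\alpha_k,\beta_k\ge0$, Jensen's inequality and softness give
$$\mathbb E_qs_k^2\le\mathbb E_q\alpha_k^2+\mathbb E_q\beta_k^2\le(1+\kappa)\,\mathbb E_qd_k^2.$$

Write $\mathcal E(q)=\sum_k\mathbb E_qd_k^2$. The soft blocks contribute to the right side of (6) the amount
$$\mathrm{Cov}_q\Big(\mathbf 1_A,\sum_{k\text{ soft}}s_k\Big)\le\sqrt{2\kappa\,q(A)q(A^c)\,\mathcal E(q)}.$$
If there are $n(q)$ hard blocks, they contribute at most $\sum_{k\text{ hard}}\mathbb E_qd_k\le\sqrt{n(q)\mathcal E(q)}$.

Average over $q$, using Cauchy–Schwarz and $\mathbb E[q(A)q(A^c)]\le R(A)R(A^c)$. The right side of (6) is then at most $\sqrt{\mathcal E}\,\big(\sqrt{2\kappa R(A)R(A^c)}+\sqrt H\big)$, and (7) yields (4).

For $t\ge b$, (5) follows from $t+2b\le3t$ and $\sqrt{\kappa/2}+\sqrt H\le\sqrt{3(\kappa+H)/2}$. For $t<b$, it follows from Markov's inequality $e^tQ(A)\le1$. ∎

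### A.3 The ceiling on fidelity

**Intuition.** An outcome of probability $p$ is both read and imagined correctly only where its likelihood ratio is near $1/p$. Far below that level it cannot be recognized, and far above it the prior rarely produces its codes.

**Theorem 2 (Ceiling).** *Let Assumption 1 hold.*

*(a) Suppose $\max_x\Pr(X=x)\le e^{-m}$ with $m>0$, and put $\omega=13\sqrt{b(\kappa+H)/m}$. If $\omega\le1$, then $F\le\omega\ln(e/\omega)$. In particular,*
$$F\ge\tfrac12\quad\Longrightarrow\quad m\le5300\,b\,(\kappa+H).\tag{8}$$

*(b) If $X$ is uniform on $N=e^m\ge2$ outcomes and $H=0$, then*
$$1-F\ge\min\Big\{\frac1{16},\ \frac{m^2}{11000\,\kappa\,b\,(m+b)}\Big\}.$$

*Proof of (a).* Let $p_x=\Pr(X=x)$. Let $P_x$ be the law of $Z$ given $X=x$, let $g_x=P_x/Q$, and let $H_x$ be the expected number of hard blocks given $X=x$. Each $P_x$ is a mixture of product laws, so Lemma 1 applies to it. By (1),
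$$F=\int_0^1\sum_xQ\big(f=x,\ p_xg_x\ge u\big)\,du.$$
The integrand is at most $1$. For $u\ge\omega$ we have $u\ge m^{-1/2}\ge e^{-m/2}$, and hence $\ln(u/p_x)\ge m/2$. By (5) and Jensen's inequality, the integrand is then at most
$$\sum_x\frac{p_x}u\cdot9\sqrt{2b(\kappa+H_x)/m}\le\frac\omega u.$$
Integrating gives $F\le\omega+\omega\ln(1/\omega)$. This is less than $1/2$ when $\omega\le0.18$, which proves (8). ∎

*Proof of (b).* Put $\varepsilon=1-F$. By the total variation description of $F$, the average over $x$ of $\mathbb E_Q|g_x-N\mathbf 1_{f=x}|$ equals $2\varepsilon$. Choose an $x$ for which it is at most $2\varepsilon$. Let $t=\ln(3N/4)\ge m/2$ and $A=\{g_x\ge e^t\}$.

On $A^c$ we have $g_x\le3|g_x-N\mathbf 1_{f=x}|$, so $P_x(A^c)\le6\varepsilon$. Also $P_x(A)\le NQ(A)+2\varepsilon$. If $\varepsilon\le1/16$, these facts and (4) give
$$\frac38\le\frac34(1-8\varepsilon)\le e^tQ(A)\le\frac{4\sqrt{b(t+2b)}}t\sqrt{12\kappa\varepsilon}.$$
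Square, and use $t^2/(t+2b)\ge m^2/(8(m+b))$. ∎

**Corollary 3 (Noise floor).** *Suppose $q_k(c)\ge\eta/C$ always, where $0<\eta<1$.*

*(i) If the prior has the same floor, $\max_x\Pr(X=x)\le e^{-m}$ and $F\ge1/2$, then $m\le5300\,(C/\eta)\ln(eC/\eta)$, for every $K$.*

*(ii) Let $X$ be uniform on $[C]^n$ and let the prior be uniform. The infimum of $1-F$ over all $K$ and all encoders lies between $c\min\{1,\eta n\}$ and $\min\{1,\eta n\}$, where $c>0$ is universal.*

*Proof.* For (i), use (8) with $\kappa=C/\eta$ and $H=0$. For the lower bound in (ii), use Theorem 2(b) with $\kappa=1/\eta$, $b=\max\{1,\ln C\}$ and $m=n\ln C$. For the upper bound, take $K=n$ and $q_k(c)=(1-\eta)\mathbf 1\{c=X_k\}+\eta/C$. Then $Z$ is uniform and $\Pr(Z\ne X)\le\eta n$. ∎

**Proposition 4 (Consequence for control).** *Suppose the agent may name an outcome or pass, and earns $1$ for naming $X$ and $0$ otherwise. For any learned reward head with values in $[0,1]$, some latent policy is $\sqrt F$-optimal in imagination and has real return at most $\sqrt F$. A policy that sees the frame earns $1$.*

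*Proof.* Let $B=\{z:\max_xP(x,z)>Q(z)/\sqrt F\}$, so that $Q(B)\le\sqrt F$. Consider the policy that passes on $B$ and is greedy for the reward head elsewhere. It loses at most $Q(B)$ in imagination. Its real return is at most $\sum_{z\notin B}\max_xP(x,z)\le F/\sqrt F$. ∎

### A.4 A reliable bit from independent codes

**Intuition.** Call a group of blocks a *tribe*, and let the bit record whether some tribe has all its codes equal. The encoder first forms a blurred version of each tribe. Only exponentially few tribes look as though they could be constant, and it sharpens just those. Sharpening refines a posterior without changing its mean, so the law of the codes is unaffected.

We need two pieces of notation. Let $T_\theta$ be the channel that keeps a symbol with probability $\theta$ and otherwise redraws it uniformly. It is reversible for the uniform law, and $T_\theta T_{\theta'}=T_{\theta\theta'}$.

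For a target $\mu$, draw $p\sim\mu$, let $y$ be its most likely code with ties broken uniformly, and let $\mu_y$ be the law of $p$ given $y$. By symmetry, $\mu$ is the uniform mixture of the $\mu_y$. Drawing $p\sim\mu_y$ and then a code from $p$ implements $T_{\theta(\mu)}$ on input $y$, where
$$\theta(\mu)=\frac{C\,\mathbb E_\mu\max_cp(c)-1}{C-1}.$$

Next, for $0<\delta\le\min\{\frac12,\nu(\text{noise}\le u)\}$, define the *$(u,\delta)$-split*
$$\nu=\delta\nu^\sharp+(1-\delta)\nu^\flat,$$
where $\nu^\sharp$ is $\nu$ conditioned on noise at most $u$. Both parts are targets, and the channel of $\nu^\sharp$ alters its input with probability at most $u$. Since $\theta$ is affine and $\theta(\nu^\sharp)\ge\theta(\nu)$,
$$\theta(\nu)-\delta\le\theta(\nu^\flat)\le\theta(\nu^\sharp).\tag{9}$$

**Lemma 5 (Reliable bit).** *Let Assumption 2 hold. For every sufficiently large $w$ there is a joint law of a fair bit and at most $wC^w$ posteriors with the following properties. Each posterior has law $\nu$, the codes are independent and uniform, and the bit can be read from the codes with error at most $5/w^2$.*

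*Proof.* Put $\theta_0=\theta(\nu)>0$, $u=w^{-3}$ and $\delta=Ce^{-\theta_0^2w/32}$. For large $w$,
$$\delta\le\min\{e^{-w^{3/4}},\ \theta_0/2,\ w^{-2}\}.$$
So the $(u,\delta)$-split exists, and by (9) the ratio $\theta=\theta(\nu^\flat)/\theta(\nu^\sharp)$ lies in $[\theta_0/2,1]$.

*One tribe.* Draw $V$ uniformly from $[C]^w$, and pass each coordinate through $T_\theta$ to obtain $Y$. Call $Y$ *suspicious* if some code occurs in it at least $(1/C+\theta_0/8)w$ times. Since $Y$ is uniform, Hoeffding's inequality bounds the probability of this by $\delta$. Flag the tribe whenever $Y$ is suspicious. Otherwise flag it by an independent coin, tuned so that the total probability of a flag is exactly $\delta$. Independently over $k\le w$, draw
$$q_k\sim\nu^\sharp_{V_k}\ \text{ if flagged},\qquad q_k\sim\nu^\flat_{Y_k}\ \text{ otherwise}.$$

The flag is invariant under relabeling the codes, so $V_k$ and $Y_k$ are uniform given the flag. Hence $q_k\sim\delta\nu^\sharp+(1-\delta)\nu^\flat=\nu$.

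Given $Y$ and the flag, reversibility shows that $V$ is distributed as the output of $T_\theta$ on $Y$. Flagged or not, the codes $Z$ are therefore distributed as the output of $T_{\theta(\nu^\flat)}$ on $Y$. Thus $Z$ is uniform on $[C]^w$.

Let $G$ be the event that $V$ is constant and $\hat G$ the event that $Z$ is constant. Each has probability $p_0=C^{1-w}$. Given $V=(c,\dots,c)$, the coordinates of $Y$ equal $c$ independently with probability $1/C+\theta(1-1/C)\ge1/C+\theta_0/4$. By Hoeffding's inequality, the tribe is then unflagged with probability at most $\delta$. So $\Pr(\hat G^c\mid G)\le\delta+wu\le2/w^2$, and
$$\Pr(G\triangle\hat G)=2\Pr(G\setminus\hat G)\le4p_0/w^2.$$

*Many tribes.* Take $j$ independent tribes, where $j$ is least with $(1-p_0)^j\le1/2$. For large $w$ we have $j\le1/p_0$. Let $B$ indicate that $G$ occurs in some tribe, and let $\hat B$ indicate that $\hat G$ does. Then $\Pr(B\ne\hat B)\le4/w^2$. Also $|\Pr(B=0)-1/2|\le p_0\le w^{-2}$, so $B$ can be coupled to an exactly fair bit from which it differs with probability at most $w^{-2}$. ∎

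### A.5 Main result: the capacity of imagination

**Intuition.** The target allows about $M$ blocks of noise $1/M$ per frame. That is just enough to copy order $M$ symbols without error. The encoder puts them on a random page and sends the page number with Lemma 5. Since the page is random, each block still follows the target.

**Theorem 6 (Capacity law).** *Let $\nu$ be a target and let $0<\varepsilon\le1/(2C)$.*

*(a) For every $K$,*
$$\mathrm{Cap}_\varepsilon(\nu,K)\le21200\,\ln(2C)\,h^+(K).$$

*(b) Under Assumption 2, for all sufficiently large $K$,*
$$\mathrm{Cap}_\varepsilon(\nu,K)\ge\frac{\varepsilon\ln C}{20}\,h^-(K).$$
*The bound in (b) is attained with $P_Z$ and $Q$ both exactly uniform.*

*Proof of (a).* Suppose $F\ge1-\varepsilon$, so that $\mathrm{TV}(P_Z,Q)\le\varepsilon$. Each $Z_k$ is uniform by the symmetry of $\nu$. Hence $Q_k(c)\ge1/C-\varepsilon\ge1/(2C)$, and Assumption 1 holds with $b=\ln(2C)$.

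Take $\kappa=2h^+(K)$. A hard block has $\min_cq_k(c)\le1/\kappa$. Since $\kappa>h^+(K)$, definition (3) gives $H\le K\,\nu(\min_cp(c)\le1/\kappa)<\kappa$. Now apply (8). ∎

*Proof of (b).* Choose $M\ge h^-(K)/2$ with $K\,\nu(\text{noise}\le1/M)\ge M$. Then $M\le K$, and $M\to\infty$ with $K$ by Assumption 2. Set
$$L=\lceil\log_2(2K/M)\rceil,\qquad n=\lfloor\varepsilon M/8\rfloor.$$

*The address.* Take $L$ independent copies of Lemma 5, with $w$ the least admissible width that is at least $\sqrt{10L/\varepsilon}$. Their bits form a uniform address $J\in\{0,1\}^L$, readable with error at most $\varepsilon/2$. They occupy at most $LwC^w=e^{O(\sqrt{\ln K})}$ blocks, which is at most $K/2$ for large $K$.

*The pages.* Reserve $2^L$ pages of $n$ blocks each. This uses at most $(4K/M)(\varepsilon M/8)\le K/2$ blocks. Since $2^{-L}\le M/(2K)$, the $(1/M,2^{-L})$-split of $\nu$ exists. Let $X$ be uniform on $[C]^n$ and independent of the address construction. Independently, draw the $i$-th posterior of page $J$ from $\nu^\sharp_{X_i}$, every posterior of every other page from $\nu^\flat$, and every unused block from $\nu$.

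Each block in a page has law $2^{-L}\nu^\sharp+(1-2^{-L})\nu^\flat=\nu$. Conditional on the whole address construction, all remaining codes are independent and uniform, because $X$ is uniform. So $Z$ is uniform on $[C]^K$, and we take $Q=P_Z$.

To read $X$, decode the address and output the codes on that page. The error is at most $\varepsilon/2+n/M\le\varepsilon$, so $F\ge1-\varepsilon$. Finally, $n\ge\varepsilon h^-(K)/20$ for large $K$. ∎

**Corollary 7 (SIGReg and other targets).** *Fix $C$ and $0<\varepsilon\le1/(2C)$.*

*(i) For the target $\mathrm{softmax}(\mathcal N(0,I_C))$ and large $K$, we have $e^{\sqrt{2\ln K}}\lesssim\mathrm{Cap}_\varepsilon\lesssim e^{2\sqrt{\ln K}}$. If $C=2$, then $\mathrm{Cap}_\varepsilon\asymp e^{2\sqrt{\ln K}}$.*

*(ii) Every target that gives no mass to the boundary of the simplex has $\mathrm{Cap}_\varepsilon=o(K)$.*

*(iii) Suppose $S^{\rm pd}\le\sigma$ for some $\sigma\in(0,1]$, Assumption 1 holds, $\max_x\Pr(X=x)\le e^{-m}$ and $F\ge1/2$. Then*
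$$m\le5300\,b\,\big(Ce^{8\sqrt C\sigma^{-1/5}}+22\,\sigma^{2/5}K\big).$$

*Proof.* (i) If $\min_cp(c)\le1/M$ with $M\ge C$, then two logits differ by at least $\ln(M/C)$. This has probability at most $C^2e^{-\ln^2(M/C)/4}$. Hence $h^+\le C\exp\big(2\sqrt{\ln(KC^2)}\big)\lesssim e^{2\sqrt{\ln K}}$.

Conversely, if the first logit is at least $s\ge0$ and the others are negative, the noise is at most $Ce^{-s}$. This has probability at least $2^{-C}e^{-(s+1)^2/2}/\sqrt{2\pi}$, which verifies Assumption 2. Taking $s=\sqrt{2\ln K}-3$ gives $h^-\ge e^s/C$ for large $K$.

For $C=2$, the logit gap is $\mathcal N(0,2)$, so the noise is at most $e^{-s}$ with probability at least $e^{-(s+1)^2/4}/\sqrt{4\pi}$. Taking $s=2\sqrt{\ln K}-4$ gives $h^-\ge e^s$ for large $K$.

(ii) Fix $a>0$. If some $M\ge aK$ were admissible in the definition of $h^+$, then $\nu(\min_cp(c)\le1/(aK))\ge a$. This fails for large $K$.

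(iii) Let $U=\langle v,\ell^{(k)}\rangle$, with $k$ and $v$ uniform and independent. By Jensen's inequality, its characteristic function $\psi$ satisfies $\int|\psi-e^{-t^2/2}|^2d\rho\le\sigma$. The density of $\rho$ exceeds $0.24$ on $[-1,1]$. With $a=\sigma^{1/5}$, Cauchy–Schwarz gives
$$\tfrac12\Pr(|U|\ge2/a)\le\mathbb E\Big[1-\frac{\sin aU}{aU}\Big]=\frac1{2a}\int_{-a}^a(1-\operatorname{Re}\psi)\,dt\le\frac{a^2}6+\frac32\sqrt{\frac\sigma a}\le2\sigma^{2/5}.$$
For a unit vector $e$, the variable $\langle v,e\rangle^2$ has mean $1/C$ and second moment at most $3/C^2$. By the Paley–Zygmund inequality, it is at least $1/(4C)$ with probability at least $3/16$. Hence $\Pr(\|\ell^{(k)}\|\ge4\sqrt C/a)\le22\sigma^{2/5}$. A block of smaller norm is soft for $\kappa=Ce^{8\sqrt C/a}$. Apply (8). ∎

### A.6 Factorization is the obstruction

**Intuition.** Once the prior can generate dependence, ordinary error-correcting codes become available.

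**Proposition 8 (A dependent prior restores a linear rate).** *Let $\theta(\nu)>0$. For all large $K$ there is an encoder with every $q_k\sim\nu$, and a prior that is independent across groups of $O(\ln K)$ blocks, such that $\ln N=\Omega(K)$ and $F\ge1-1/K$.*

*Proof.* The channel $T_{\theta(\nu)}$ has positive Shannon capacity. So there are $a,a'>0$ such that, for all large $n$, some code of length $n$ has at least $e^{an}$ words and decoding error at most $e^{-a'n}$ (Gallager, 1968, Chapter 5).

For a group of $2n$ blocks, draw a uniform message and a uniform shift $s\in\mathbb Z_C$. Let the input string $y$ consist of $n$ copies of $s$, followed by the codeword with $s$ added to every symbol. Draw $q_k\sim\nu_{y_k}$ independently. Each $y_k$ is uniform, so $q_k\sim\nu$. A plurality vote recovers $s$, and subtracting it allows the message to be decoded, with total error $e^{-\Omega(n)}$.

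Take $n$ to be a large multiple of $\ln K$, use $\lfloor K/(2n)\rfloor$ independent groups, and fill unused blocks independently. Let $X$ be the list of messages and set $Q=P_Z$. ∎

### A.7 Complements

**Remark 1 (Mutual information).** In Theorem 6(b), the codes are independent both marginally and given $O$. Hence $I(O;Z)=\sum_kI(O;Z_k)$ is exactly proportional to $K$. For Gaussian logits with $C=96$, the estimate in the LeDreamer paper corresponds to about $0.48K$ nats.

**Remark 2 (Flattened SIGReg).** At the flattened optimum, the blocks of logits are independent. The maximal correlation of independent pairs is the largest of their individual maximal correlations (Witsenhausen, 1975), which here is a constant $\varrho<1$. For uniform $X$ on $N\ge2$ outcomes, Cauchy–Schwarz then gives
$$\Pr(f(Z)=X)\le1/N+\varrho(1-1/N)\le(1+\varrho)/2.$$
Not even one bit becomes reliable, under any prior. The unbounded capacity in Corollary 7 is therefore a further advantage of the per-distribution form.

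**Remark 3 (Scope).** If the regularizer pools several histories, each with an outcome of min-entropy at least $m$, then by concavity Theorem 2(a) bounds the average fidelity using the pooled $H$. Fidelity demands exact recovery of the chosen outcome from the current latent and its history. Tasks that tolerate a constant fraction of wrong symbols, or that can wait for later frames, may need less. Corollary 7(iii) uses the continuous weight in (2), rather than a finite quadrature. Finally, the constants are not optimized. The results are scaling laws, and they do not by themselves explain benchmark scores at $K=16$.
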